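# Moreau-Rockafellar Type Theorems for Proper ε-Subdifferentials: Automatic Regularity and Weakly Compact Bases

Claude

*Autonomous unpublished manuscript*

We study the exact rule that splits a Benson $(C,\varepsilon)$-proper subgradient of a sum $f+g$ of cone-convex mappings into a proper subgradient of $f$ and a strong subgradient of $g$. Gutiérrez, Huerga, Jiménez and Novo proved it under a continuity qualification, assuming that the ordering cone has a weakly compact base and that $g$ satisfies a regularity condition of Raffin type. We show that the first assumption implies the second if $g$ is continuous at one point, if $g$ is defined on $\mathbb R^n$, and for a class of lower semicontinuous mappings on Banach spaces. In these cases we obtain a qualification condition that is necessary and sufficient for the rule to hold for all admissible error sets. Conversely, for a cone in a Banach space that admits a strictly positive functional, the rule holds for all pairs with $g$ continuous at a point of the domain of $f$ only if the cone has a weakly compact base.

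*Keywords:* Vector optimization, proper ε-subdifferential, strong ε-subdifferential, regular subdifferentiability, affine minorant, weakly compact base

*2020 Mathematics Subject Classification:* 90C48, 90C29, 90C25, 49J52, 46B40

## 1. Introduction

Let $f$ and $g$ be mappings that are convex with respect to a closed pointed convex cone $D$. Extending results of El Maghri and Laghdir [6] and El Maghri [5], Gutiérrez, Huerga, Jiménez and Novo [8, Theorem 6.10] obtained the formula

$$\partial^{\mathrm{Be}}_{C,\varepsilon}(f+g)(x_0)=\bigcup_{\substack{q\in D\\ C(\varepsilon)-q\in\mathcal F}}\left\{\partial^{\mathrm{Be}}_{C(\varepsilon)-q,1}f(x_0)+\partial^{\mathrm s}_q g(x_0)\right\} \tag{SR}$$

for the proper ε-subdifferential introduced in [7]. The notation is recalled in Section 2. Besides conditions on the error set $C$ and a continuity qualification, their theorem has two structural hypotheses. The polar cone $D^+$ must be solid, which amounts to $D$ having a weakly compact base. Moreover, $g$ must be regular: each approximate subgradient of a strictly positive scalarization of $g$ must come from a strong approximate subgradient of $g$, with the corresponding error.

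Regularity conditions of this kind originate with Raffin [16]. For exact subgradients at points of continuity, and under conditions on the spaces, the basic results are due to Valadier [19] for order complete lattices and to Zowe [20] for other orders. We refer to [2, 14] for the existence of strong subgradients and to [13] for finite dimensions. Formula (SR) needs more, since all errors occur and $x_0$ may be a boundary point of the domain. In [8, Remark 5.11] regularity is verified for the componentwise order of $\mathbb R^p$. The calculus was later extended to chain rules [9], again under a regularity condition, and to sequential formulae [10].

Our purpose is to determine how the two structural hypotheses are related. When $D$ has a weakly compact base, we show that regularity holds at every point of the domain, and for every error, as soon as $g$ is continuous at one point. For mappings between finite-dimensional spaces it follows from convexity alone. No lattice structure is needed, so the semidefinite and Lorentz cones are covered. We also show that, among cones in Banach spaces with a strictly positive functional, no other cone makes all continuous convex mappings regular.

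Section 2 contains the definitions. In Section 3 we prove the main tool: for a cone with a weakly compact base, every affine minorant of a strictly positive scalarization of $g$ lifts to a possibly discontinuous affine minorant of $g$. In Section 4 we deduce regularity under each of four simple conditions, and we show that lower semicontinuity alone is not enough. In Section 5 we prove (SR) under a necessary and sufficient qualification condition. There we also show that, if regularity is assumed, the weakly compact base can be replaced by the Kreps-Yan separation property. Section 6 proves the converse result in Banach spaces, which shows that the two hypotheses cannot be dropped together.

## 2. Preliminaries

Throughout, $X$ is a real topological vector space and $Y$ is a real Hausdorff locally convex space, ordered by a closed pointed convex cone $D\ne\{0\}$. We write $\mathcal L(X,Y)$ for the space of continuous linear mappings, $\operatorname{cone}F=\bigcup_{\alpha\ge0}\alpha F$, and

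$$D^+=\{\mu\in Y^*:\mu\ge0\text{ on }D\},\qquad D^{s+}=\{\mu\in Y^*:\mu>0\text{ on }D\setminus\{0\}\}.$$

By the bipolar theorem, $D^+$ separates the points of $Y$. Each $\mu\in D^{s+}$ defines a closed convex base

$$B_\mu=\{d\in D:\langle\mu,d\rangle=1\}.$$

The cone $D$ has a (weakly) compact base if some $B_\mu$ is (weakly) compact. Interiors in $Y^*$ refer to the Mackey topology, which is the least restrictive choice allowed in [8]. The next lemma is well known (see [15] on solid polar cones).

**Lemma 2.1.** *One has $\operatorname{int}D^+\neq\emptyset$ if and only if $D$ has a weakly compact base. In this case, for every $\mu\in D^{s+}$ the set $B_\mu$ is weakly compact, and for every $y^*\in Y^*$ there is $\kappa>0$ with $\kappa\mu\pm y^*\in D^{s+}$.*

*Proof.* Suppose that $\mu+W^\circ\subset D^+$, where $W^\circ$ is the polar of a weakly compact absolutely convex set $W$. Then $|\langle v,d\rangle|\le\langle\mu,d\rangle$ for $v\in W^\circ$ and $d\in D$. Hence $\mu\in D^{s+}$ and $B_\mu\subset W$.

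Conversely, if $B_\mu$ is weakly compact, so is $W=\operatorname{co}(B_\mu\cup-B_\mu)$, and $\mu+W^\circ\subset D^+$. Any other base $B_\nu$ is the image of $B_\mu$ under the weakly continuous mapping $b\mapsto b/\langle\nu,b\rangle$. For the last assertion, take $\kappa>\max_{B_\mu}|y^*|$. □

The conditions of the lemma always hold when $\dim Y<\infty$.

Let $\overline Y=Y\cup\{+\infty_Y\}$, where $+\infty_Y$ is a greatest element. A mapping $g:X\to\overline Y$ is *proper* if $\operatorname{dom}g=g^{-1}(Y)$ is nonempty. It is *$D$-convex* if $\operatorname{dom}g$ is convex and

$$g(tx+(1-t)x')\le_D tg(x)+(1-t)g(x'),\qquad x,x'\in\operatorname{dom}g,\ t\in[0,1].$$

For $\mu\in D^{s+}$, we set $\mu\circ g=+\infty$ outside $\operatorname{dom}g$. Continuity of $g$ at $\bar x$ includes the requirement $\bar x\in\operatorname{int}\operatorname{dom}g$. We call $g$ *star $D$-continuous* at $\bar x\in\operatorname{dom}g$, or *star $D$-lower semicontinuous*, if $\mu\circ g$ has the corresponding property for all $\mu\in D^{s+}$.

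For $x_0\in\operatorname{dom}g$ and $q\in D$, the strong subdifferential of Kutateladze [12] is

$$\partial^{\mathrm s}_qg(x_0)=\{T\in\mathcal L(X,Y):g(x_0)-q+T(x-x_0)\le_Dg(x),\ \forall x\in X\}.$$

It is denoted by $\partial^{\mathrm s}_{\{q\},1}g(x_0)$ in [8]. For a scalar function $\varphi$ and $q=\delta\ge0$, it is the usual set $\partial_\delta\varphi(x_0)$.

Let $\mathcal A(g)$ be the set of continuous affine mappings $A:X\to Y$ with $A\le_Dg$. We use the same notation for scalar functions. Every continuous affine mapping has a unique expression $A(x)=g(x_0)-q+T(x-x_0)$, and

$$A\in\mathcal A(g)\iff q\in D\ \text{ and }\ T\in\partial^{\mathrm s}_qg(x_0). \tag{1}$$

**Definition 2.2 ([5]; see [8, Definition 5.7]).** Let $\delta\ge0$. The mapping $g$ is *p-regularly $\delta$-subdifferentiable* at $x_0\in\operatorname{dom}g$ if

$$\partial_\delta(\mu\circ g)(x_0)=\bigcup_{\substack{q\in D\\ \langle\mu,q\rangle=\delta}}\mu\circ\partial^{\mathrm s}_qg(x_0),\qquad\forall\mu\in D^{s+}.$$

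By (1) and its scalar version, this holds at a given $x_0$ for all $\delta\ge0$ if and only if

$$\mathcal A(\mu\circ g)=\mu\circ\mathcal A(g),\qquad\forall\mu\in D^{s+}. \tag{2}$$

Condition (2) does not involve $x_0$, and we call $g$ *p-regular* when it holds. It is exactly the regularity hypothesis of [8, Theorem 6.10]. The inclusion "$\supset$" in (2) is always true.

For a nonempty set $C\subset Y$, put $C(\varepsilon)=\varepsilon C$ if $\varepsilon>0$, $C(0)=\operatorname{cone}C$, and

$$\tau_C(\mu)=\inf_{c\in C}\langle\mu,c\rangle,\qquad C^{\tau+}=\{\mu\in Y^*:\tau_C(\mu)\ge0\}.$$

We use the families

$$\mathcal F=\{C\ne\emptyset:D^{s+}\cap C^{\tau+}\ne\emptyset\},\qquad\mathcal F_D=\{C\in\mathcal F:C\text{ is convex},\ C+D=C\}.$$

**Definition 2.3 ([7]).** Let $h:X\to\overline Y$, $x_0\in\operatorname{dom}h$, $C\in\mathcal F$ and $\varepsilon\ge0$. For $T\in\mathcal L(X,Y)$ put

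$$K_T=\operatorname{cl}\operatorname{cone}\big((h-T)(\operatorname{dom}h)-(h-T)(x_0)+C(\varepsilon)\big).$$

The *Benson $(C,\varepsilon)$-proper subdifferential* is

$$\partial^{\mathrm{Be}}_{C,\varepsilon}h(x_0)=\{T\in\mathcal L(X,Y):K_T\cap(-D)=\{0\}\}.$$

We say that $(C,\varepsilon)$ is *admissible* for $h$ at $x_0$ if the following two conditions hold:

- every cone $K_T$ is convex (near $(C,\varepsilon)$-subconvexlikeness);
- $C+D=C$, or $D$ has a compact base.

These are the conditions on $(C,\varepsilon)$ under which (SR) is proved in [8]. If $h$ is $D$-convex, every pair with $C\in\mathcal F_D$ is admissible [8, Theorem 6.6].

## 3. Lifting of affine minorants

In this section the topology of $X$ plays no role. We begin with finite dimensions. The use of derivatives as strong subgradients, combined with compactness, is classical for exact subdifferentials (compare [2, 13, 20]). We apply it to the set of all affine minorants, so as to reach also those that do not touch the graph.

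**Lemma 3.1.** *Suppose that $\dim Y<\infty$, and let $\mu\in D^{s+}$. Let $P$ be a nonempty convex polytope with affine hull $Z$, and let $g:P\to Y$ be $D$-convex. If $a:Z\to\mathbb R$ is affine and $a\le\mu\circ g$ on $P$, then there is an affine mapping $A:Z\to Y$ such that $\mu\circ A=a$ and $A\le_Dg$ on $P$.*

*Proof.* Fix $e\in B_\mu$. If $P=\{z\}$, take $A(z)=g(z)-(\langle\mu,g(z)\rangle-a(z))e$. Otherwise identify $Z$ with $\mathbb R^n$, so that $P$ has interior points. In the finite-dimensional space $\operatorname{Aff}(Z)$ of real affine functions, consider the convex set

$$M=\{\mu\circ A:\ A:Z\to Y\text{ is affine and }A\le_Dg\text{ on }P\}.$$

We must show that $a\in M$.

First, $M$ is closed. Let $A_k\le_Dg$ on $P$ and $\mu\circ A_k\to m$. For each $x\in P$, the vectors $g(x)-A_k(x)$ belong to $D$ and $\mu$ is bounded on them. As $B_\mu$ is compact, $(A_k(x))$ is bounded. Applying this to an affine basis of $Z$ contained in $P$, we obtain a subsequence converging to an affine mapping $A$. Then $\mu\circ A=m$, and $A\le_Dg$ on $P$ because $D$ is closed.

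Next we prove that $M\neq\emptyset$ and

$$\psi(x):=\sup_{m\in M}m(x)\ge a(x),\qquad\forall x\in P. \tag{3}$$

The cone $D^+$ contains a basis of $Y^*$. The corresponding coordinates of $g$ are convex, so $g$ is differentiable almost everywhere in $\operatorname{int}P$. Let $w$ be such a point of differentiability. For $x\in P$ and $t\in(0,1]$,

$$t^{-1}\big(g(w+t(x-w))-g(w)\big)\le_Dg(x)-g(w).$$

Letting $t\downarrow0$ gives $g(w)+g'(w)(x-w)\le_Dg(x)$. Thus $M\ne\emptyset$ and $\psi(w)=\langle\mu,g(w)\rangle\ge a(w)$.

The function $\psi-a$ is convex and finite on $P$, since $\psi\le\mu\circ g$. It is therefore continuous on $\operatorname{int}P$, and hence nonnegative there. For $x\in P$, $w\in\operatorname{int}P$ and $t\in(0,1]$, we obtain

$$0\le(\psi-a)((1-t)x+tw)\le(1-t)(\psi-a)(x)+t(\psi-a)(w).$$

Letting $t\downarrow0$ proves (3).

Suppose that $a\notin M$. There is a linear functional $\Phi\neq0$ on $\operatorname{Aff}(Z)$ with $\Phi(a)>\sup_M\Phi$. Let $\ell\in\operatorname{Aff}(Z)$ be nonnegative on $P$. Replacing $A$ by $A-t\ell(\cdot)e$ shows that $M-t\ell\subset M$ for all $t\ge0$, so $\Phi(\ell)\ge0$. Consequently,

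$$\Phi(1)\min_P\ell\le\Phi(\ell)\le\Phi(1)\max_P\ell,\qquad\forall\ell\in\operatorname{Aff}(Z).$$

It follows that $\Phi(1)>0$, and we may assume $\Phi(1)=1$. Then $\Phi$ is evaluation at a point $z\in Z$. Since $\ell(z)\le\max_P\ell$ for all $\ell$, we have $z\in P$. Now $a(z)>\psi(z)$, contrary to (3). □

**Theorem 3.2.** *Suppose that $\operatorname{int}D^+\ne\emptyset$. Let $g:X\to\overline Y$ be proper and $D$-convex, and let $\mu\in D^{s+}$. For every affine function $a\le\mu\circ g$ there is an affine mapping $A:X\to Y$, not necessarily continuous, such that*

$$\mu\circ A=a\qquad\text{and}\qquad A\le_Dg.$$

*Proof.* Put $P=\operatorname{dom}g$ and $r=\mu\circ g-a\ge0$. By Lemma 2.1 and Tychonoff's theorem,

$$\Omega=\prod_{x\in P}\big(g(x)-r(x)B_\mu\big)$$

is nonempty and compact for the product of the weak topologies. Its elements are the mappings $u:P\to Y$ with $u\le_Dg$ and $\mu\circ u=a$ on $P$. For $x,x'\in P$, $t\in[0,1]$ and $y^*\in Y^*$, the equation

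$$\langle y^*,u(tx+(1-t)x')-tu(x)-(1-t)u(x')\rangle=0 \tag{4}$$

defines a closed subset of $\Omega$. We show that these subsets have the finite intersection property.

Finitely many equations (4) involve only points of a polytope $P_0\subset P$ and finitely many functionals $y_1^*,\dots,y_k^*$. Let

$$\pi=(\mu,y_1^*,\dots,y_k^*):Y\to\mathbb R^{k+1}.$$

The set $\pi(B_\mu)$ is a compact convex subset of $\{1\}\times\mathbb R^k$. Hence $\pi(D)=\operatorname{cone}\pi(B_\mu)$ is a closed pointed convex cone. The first coordinate is strictly positive on it and defines the base $\pi(B_\mu)$. Since $\pi\circ g$ is $\pi(D)$-convex, Lemma 3.1 gives an affine mapping $A_0:\operatorname{aff}P_0\to\mathbb R^{k+1}$ with

$$A_0(x)\in\pi(g(x))-r(x)\pi(B_\mu),\qquad\forall x\in P_0.$$

Choosing preimages point by point, we find $u\in\Omega$ with $\pi\circ u=A_0$ on $P_0$. This $u$ solves the given equations.

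By compactness, some $u\in\Omega$ solves all equations (4). It preserves convex combinations, so it extends to an affine mapping on $\operatorname{aff}P$, and then to an affine mapping $\widetilde A$ on $X$. Take $e\in B_\mu$ and put

$$A(x)=\widetilde A(x)+\big(a(x)-\langle\mu,\widetilde A(x)\rangle\big)e. \tag{5}$$

Then $\mu\circ A=a$ on $X$, and $A=u\le_Dg$ on $P$. □

**Example 3.3.** Strict positivity of $\mu$ is needed, even for smooth mappings in finite dimensions. Let $Y$ be the space of symmetric $2\times2$ matrices, let $D$ be the positive semidefinite cone, and put

$$g(t)=\begin{pmatrix}e^{-t}&t^2/2\\ t^2/2&e^{t}\end{pmatrix},\qquad t\in\mathbb R.$$

Since $g''(t)\in D$, the mapping $g$ is $D$-convex. The functional $\mu(y)=y_{11}$ belongs to $D^+$, and $0\le\mu\circ g$. An affine minorant $A=(a_{ij})$ of $g$ with $a_{11}=0$ would satisfy

$$e^{-t}\big(e^t-a_{22}(t)\big)\ge\big(t^2/2-a_{12}(t)\big)^2,$$

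which is false for large $t$.

## 4. Regularity condition

By (2) and Theorem 3.2, regularity is only a question of continuity of the lifting. For lower semicontinuous mappings we use the usual iteration from the open mapping theorem.

**Lemma 4.1.** *Let $P$ be a nonempty closed bounded convex subset of a Banach space, let $Z\supset P-P$ be a closed subspace with closed unit ball $U$, and let $\rho>0$. If $\rho U\subset\operatorname{cl}(P-P)$, then $(\rho/2)U\subset P-P$.*

*Proof.* Given $z_0\in(\rho/2)U$, choose inductively $p_k,p_k'\in P$ such that $z_k:=2z_{k-1}-(p_k-p_k')$ belongs to $(\rho/2)U$. Then $z_0=\sum_{k\ge1}2^{-k}p_k-\sum_{k\ge1}2^{-k}p_k'$, and both sums belong to $P$. □

For a proper mapping $g$, write $X_g=\operatorname{span}(\operatorname{dom}g-\operatorname{dom}g)$. Recall that a Hausdorff locally convex space is a Mackey space if it carries its Mackey topology. Metrizable locally convex spaces and barrelled spaces are examples.

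**Theorem 4.2.** *Suppose that $\operatorname{int}D^+\neq\emptyset$, and let $g:X\to\overline Y$ be proper and $D$-convex. Then $g$ is p-regularly $\delta$-subdifferentiable at every point of $\operatorname{dom}g$, for every $\delta\ge0$, under any one of the following conditions:*

**(R1)** *$g$ is continuous at some point.*

**(R2)** *$g$ is star $D$-continuous at some point, and either $X$ is a Mackey space or $\mathcal A(g)\ne\emptyset$.*

**(R3)** *$X$ is Hausdorff and locally convex, and $\dim X_g<\infty$.*

**(R4)** *$X$ is a Banach space, $g$ is star $D$-lower semicontinuous, $X_g$ is closed, and either $X_g$ is complemented or $\dim Y<\infty$.*

*Proof.* Let $\mu\in D^{s+}$ and $a\in\mathcal A(\mu\circ g)$. By (2), we must show that $a\in\mu\circ\mathcal A(g)$. Let $A$ be given by Theorem 3.2, and let $L$ be its linear part. With $r=\mu\circ g-a$,

$$A(x)\in g(x)-r(x)B_\mu,\qquad\forall x\in\operatorname{dom}g. \tag{6}$$

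The set $B_\mu$ is weakly compact, and hence bounded.

(R1) Let $g$ be continuous at $\bar x$, and let $p$ be a continuous seminorm on $Y$. Both $p\circ g$ and $r$ are bounded near $\bar x$. By (6), so is $p\circ A$. Thus the seminorm $p\circ L$ is bounded near $0$, and so it is continuous. Hence $A$ is continuous.

(R2) Let $g$ be star $D$-continuous at $\bar x$. Then $\bar x\in\operatorname{int}\operatorname{dom}g$. By Lemma 2.1, $D^{s+}$ spans $Y^*$, so every $y^*\circ g$ is bounded near $\bar x$. The preceding argument with $p=|y^*|$ gives $y^*\circ L\in X^*$ for all $y^*\in Y^*$. Thus $L$ is weakly continuous, and it is continuous if $X$ is a Mackey space.

Suppose instead that $A_0\in\mathcal A(g)$, and put $r_0=\mu\circ(g-A_0)$. By (6),

$$A(x)-A_0(x)\in r_0(x)B_\mu-r(x)B_\mu,\qquad\forall x\in\operatorname{dom}g.$$

So $A-A_0$ maps a neighbourhood of $\bar x$ into a bounded set, and $A$ is again continuous.

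In the remaining cases it suffices to extend $L|_{X_g}$ to some $L'\in\mathcal L(X,Y)$. Indeed, for $\bar x\in\operatorname{dom}g$, the mapping $\widetilde A(x)=A(\bar x)+L'(x-\bar x)$ then agrees with $A$ on $\operatorname{dom}g$, and (5) gives a continuous lifting of $a$.

(R3) The restriction $L|_{X_g}$ is continuous and $X_g$ is complemented, so $L'$ exists.

(R4) Fix $y^*\in Y^*$, and choose $\kappa$ with $\nu_\pm=\kappa\mu\pm y^*\in D^{s+}$. From $A\le_Dg$ and $\mu\circ A=a$ we get

$$\pm y^*\circ A\le\nu_\pm\circ g-\kappa a.$$

Therefore $y^*\circ A$ is bounded on each of the closed bounded convex sets

$$P_n=\{x\in X:\|x\|\le n,\ (\nu_+\circ g)(x)\le n,\ (\nu_-\circ g)(x)\le n\}.$$

These sets increase to $\operatorname{dom}g$, so $X_g=\bigcup_n n(P_n-P_n)$. By Baire's theorem, one of the symmetric convex sets $\operatorname{cl}(P_n-P_n)$ is a neighbourhood of $0$ in $X_g$. By Lemma 4.1, so is $P_n-P_n$. Thus $y^*\circ L$ is bounded on the unit ball $U$ of $X_g$.

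As $y^*$ was arbitrary, $L(U)$ is weakly bounded, and hence bounded. So $L|_{X_g}$ is continuous. We extend it by a projection or, when $\dim Y<\infty$, by applying the Hahn-Banach theorem to each coordinate. □

**Remark 4.3.** (a) Every proper $D$-convex mapping from $\mathbb R^n$ to $\overline{\mathbb R^p}$ is p-regular, for every closed pointed convex cone $D\neq\{0\}$. For $D=\mathbb R^p_+$ this can be read from the scalar sum rule (see [8, Proposition 5.10]). That argument uses the decomposition of the order into coordinates.

(b) For $C\subset D$, p-regularity implies the regular $(C,\varepsilon)$-subdifferentiability of [8, Definition 5.1], by [8, Proposition 5.8]. So both regularity conditions of [8] hold under the hypotheses of Theorem 4.2.

The closedness of $X_g$ in (R4) is sharp for every closed bounded domain.

**Proposition 4.4.** *Let $X$ be a Banach space, $\dim Y\ge2$ and $D^{s+}\neq\emptyset$. Let $P\subset X$ be a nonempty closed bounded convex set whose affine hull is not closed. Then there is a $D$-convex, star $D$-lower semicontinuous mapping with domain $P$ that is not p-regular.*

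*Proof.* We may assume that $0\in P$. Let $Z=\operatorname{cl}\operatorname{span}P$. The formula $|z^*|_P=\sup_{P-P}z^*$ defines a norm on $Z^*$, bounded by a multiple of the dual norm. If it were complete, the two norms would be equivalent. By separation, $\operatorname{cl}(P-P)$ would then contain a ball of $Z$ centred at $0$. Lemma 4.1 would give $\operatorname{span}P=Z$, a contradiction.

Thus some $|\cdot|_P$-Cauchy sequence has no limit in $Z^*$. It converges uniformly on $P$ to a continuous function $\ell:P\to\mathbb R$ that preserves convex combinations and vanishes at $0$. No continuous affine function on $X$ extends $\ell$, since its restriction to $Z$ would be a limit of the sequence.

Take $\mu\in D^{s+}$ and $y\in\ker\mu\setminus\{0\}$. Put $g=\ell(\cdot)y$ on $P$ and $g=+\infty_Y$ elsewhere. Then $g$ is $D$-convex and star $D$-lower semicontinuous, and $0\in\mathcal A(\mu\circ g)$. If $A\in\mathcal A(g)$ and $\mu\circ A=0$, then $g(x)-A(x)\in D\cap\ker\mu=\{0\}$ for all $x\in P$. For $y^*\in Y^*$ with $\langle y^*,y\rangle=1$, the function $y^*\circ A$ would extend $\ell$. So (2) fails. □

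## 5. Moreau-Rockafellar type theorems

We say that $D$ has the *Kreps-Yan property* if the following holds.

**(KY)** For every closed convex cone $K\supset D$ with $K\cap(-D)=\{0\}$, some $\mu\in D^{s+}$ is nonnegative on $K$.

If $\operatorname{int}D^+\ne\emptyset$, then (KY) follows by strictly separating $K$ from a weakly compact base of $-D$. In that case the inclusion $K\supset D$ is not needed.

By a theorem of Rokhlin [18, Theorem 1], (KY) also holds whenever $D^{s+}\neq\emptyset$ and $Y$ is a Banach space that is Lindelöf in its weak topology. This covers all separable and all reflexive Banach spaces.

For $\mu\in D^{s+}$ and $\delta\in\mathbb R$, let $H(\mu,\delta)=\{y\in Y:\langle\mu,y\rangle\ge\delta\}$. Part (a) of the next lemma, and part (b) for solid $D^+$, are the scalarization results of [7].

**Lemma 5.1.** *Let $h:X\to\overline Y$, $x_0\in\operatorname{dom}h$, $C\in\mathcal F$, $\varepsilon\ge0$ and $T\in\mathcal L(X,Y)$.*

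(a) *If $\mu\circ T\in\partial_{\varepsilon\tau_C(\mu)}(\mu\circ h)(x_0)$ for some $\mu\in D^{s+}\cap C^{\tau+}$, then $T\in\partial^{\mathrm{Be}}_{C,\varepsilon}h(x_0)$.*

(b) *The converse is true if* (KY) *holds and $(C,\varepsilon)$ is admissible for $h$ at $x_0$.*

(c) *Let $\mu\in D^{s+}$. Then $H(\mu,\delta)\in\mathcal F$ if and only if $\delta\ge0$. In this case $H(\mu,\delta)\in\mathcal F_D$, and*

$$T\in\partial^{\mathrm{Be}}_{H(\mu,\delta),1}h(x_0)\iff\mu\circ T\in\partial_\delta(\mu\circ h)(x_0).$$

*Proof.* A functional $\mu\in D^{s+}$ is nonnegative on $K_T$ if and only if $\mu\in C^{\tau+}$ and $\mu\circ T\in\partial_{\varepsilon\tau_C(\mu)}(\mu\circ h)(x_0)$. This proves (a).

For (b), the cone $K_T$ is closed and convex. If $D$ has a compact base, we separate as explained above. If $C+D=C$, then $c/n+d\in\operatorname{cone}C$ for $c\in C$, $d\in D$ and $n\ge1$. Hence $D\subset\operatorname{cl}\operatorname{cone}C\subset K_T$, and (KY) applies.

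For (c), take $e\in B_\mu$. If $\delta<0$, every element of $D^{s+}$ is negative at $\delta e\in H(\mu,\delta)$, so $H(\mu,\delta)\notin\mathcal F$. If $\delta\ge0$, then clearly $H(\mu,\delta)\in\mathcal F_D$, and "$\Leftarrow$" follows from (a).

Suppose that $\mu\circ T\notin\partial_\delta(\mu\circ h)(x_0)$. Then some $y=(h-T)(x)-(h-T)(x_0)$, with $x\in\operatorname{dom}h$, satisfies $s:=\langle\mu,y\rangle+\delta<0$. Now $se\in y+H(\mu,\delta)$ and $se\in-D\setminus\{0\}$. This proves "$\Rightarrow$". □

For the rest of this section, $f,g:X\to\overline Y$ are $D$-convex, $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$, and admissibility refers to $f+g$ at $x_0$. We use the following consequence of [8, Theorem 6.7]: the inclusion "$\supset$" in (SR) holds for arbitrary proper mappings, provided that $C\in\mathcal F$ and either $C+D=C$ or $D$ has a compact base.

**Proposition 5.2.** *Under* (KY)*, the following statements are equivalent:*

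(a) (SR) *holds for every admissible pair $(C,\varepsilon)$.*

(b) (SR) *holds for $\varepsilon=1$ and all $C=H(\mu,\delta)$ with $\mu\in D^{s+}$, $\delta\ge0$.*

(c) *$\mathcal A(\mu\circ(f+g))=\mathcal A(\mu\circ f)+\mu\circ\mathcal A(g)$ for all $\mu\in D^{s+}$.*

*Proof.* (a)⇒(b) is clear, since these half-spaces belong to $\mathcal F_D$.

(b)⇒(c) Only "$\subset$" needs proof. Let $a\in\mathcal A(\mu\circ(f+g))$. By (1),

$$a(x)=\langle\mu,(f+g)(x_0)\rangle-\delta+\langle x^*,x-x_0\rangle, \tag{7}$$

with $\delta\ge0$ and $x^*\in\partial_\delta(\mu\circ(f+g))(x_0)$. Put $T=x^*(\cdot)e$, where $e\in B_\mu$. By Lemma 5.1(c), $T\in\partial^{\mathrm{Be}}_{H(\mu,\delta),1}(f+g)(x_0)$.

Note that $H(\mu,\delta)-q=H(\mu,\delta-\langle\mu,q\rangle)$. Hence (b) and Lemma 5.1(c) give $q\in D$ and a decomposition

$$T=T_1+T_2,\quad\langle\mu,q\rangle\le\delta,\quad\mu\circ T_1\in\partial_{\delta-\langle\mu,q\rangle}(\mu\circ f)(x_0),\quad T_2\in\partial^{\mathrm s}_qg(x_0). \tag{8}$$

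By (1), the mapping $A(x)=g(x_0)-q+T_2(x-x_0)$ belongs to $\mathcal A(g)$, and $a-\mu\circ A\in\mathcal A(\mu\circ f)$.

(c)⇒(a) Let $T\in\partial^{\mathrm{Be}}_{C,\varepsilon}(f+g)(x_0)$. Take $\mu$ from Lemma 5.1(b), and put $\delta=\varepsilon\tau_C(\mu)$ and $x^*=\mu\circ T$. The function $a$ in (7) belongs to $\mathcal A(\mu\circ(f+g))$. By (c), there is $A\in\mathcal A(g)$ with $a-\mu\circ A\in\mathcal A(\mu\circ f)$.

Write $A(x)=g(x_0)-q+T_2(x-x_0)$ and $T_1=T-T_2$. Then (1) gives $q\in D$ and (8). Moreover,

$$\tau_{C(\varepsilon)-q}(\mu)=\delta-\langle\mu,q\rangle\ge0.$$

Thus $C(\varepsilon)-q\in\mathcal F$, and $T_1\in\partial^{\mathrm{Be}}_{C(\varepsilon)-q,1}f(x_0)$ by Lemma 5.1(a). This proves "$\subset$" in (SR). The reverse inclusion was recalled above. □

Consider the scalar qualification condition

$$\mathcal A(\mu\circ f+\mu\circ g)=\mathcal A(\mu\circ f)+\mathcal A(\mu\circ g),\qquad\forall\mu\in D^{s+}. \tag{SQ}$$

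In terms of Fenchel conjugates it reads $\operatorname{epi}(\mu\circ f+\mu\circ g)^*=\operatorname{epi}(\mu\circ f)^*+\operatorname{epi}(\mu\circ g)^*$, a condition familiar from scalar duality (see [3]). We can now state the main sum rule.

**Theorem 5.3.** *Assume one of the following:*

(i) *$\operatorname{int}D^+\neq\emptyset$ and $g$ satisfies one of* (R1)–(R4)*.*

(ii) *$D$ satisfies* (KY) *and $g$ is p-regular.*

*Then* (SR) *holds for every admissible pair $(C,\varepsilon)$ if and only if* (SQ) *holds. Each of the following conditions implies* (SQ)*:*

**(Q1)** *$f$ or $g$ is star $D$-continuous at a point of $\operatorname{dom}f\cap\operatorname{dom}g$.*

**(Q2)** *$X$ is a Banach space, $f$ and $g$ are star $D$-lower semicontinuous, and $\operatorname{cone}(\operatorname{dom}f-\operatorname{dom}g)$ is a closed subspace.*

**(Q3)** *$X=\mathbb R^n$ and $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\ne\emptyset$.*

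*Proof.* By Theorem 4.2, (i) implies (ii). Under (ii), equality (2) turns condition (c) of Proposition 5.2 into (SQ). This proves the equivalence.

Condition (SQ) says that $(\mu\circ f+\mu\circ g)^*$ is the exact infimal convolution of $(\mu\circ f)^*$ and $(\mu\circ g)^*$. This is the Attouch-Brezis theorem [1] under (Q2), and [17, Theorem 16.4] under (Q3).

Under (Q1), the usual separation argument works in any topological vector space. Name the two scalarizations $\varphi$ and $\psi$, with $\psi$ continuous at a point $\bar x$ of both domains, and let $a\in\mathcal A(\varphi+\psi)$. A closed hyperplane separates the nonempty set $\operatorname{int}\operatorname{epi}\psi$ from the hypograph of $a-\varphi$. It is not vertical, because $\bar x\in\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}\psi$. So it is the graph of some $b\in\mathcal A(\psi)$ with $a-b\in\mathcal A(\varphi)$. □

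**Corollary 5.4.** *Formula* (SR) *holds for all $C\in\mathcal F_D$ and $\varepsilon\ge0$ in each of the following cases:*

(a) *$\operatorname{int}D^+\neq\emptyset$ and $g$ is continuous at a point of $\operatorname{dom}f$.*

(b) *$X=\mathbb R^n$, $Y=\mathbb R^p$ and $\operatorname{ri}\operatorname{dom}f\cap\operatorname{ri}\operatorname{dom}g\neq\emptyset$.*

*Proof.* Use (R1) and (Q1) for (a), and (R3) and (Q3) for (b). □

**Remark 5.5.** (a) The equality in [8, Theorem 6.10] is the case of Theorem 5.3 in which $\operatorname{int}D^+\ne\emptyset$, p-regularity and (Q1) are all assumed. Case (i) removes the regularity hypothesis, case (ii) weakens the hypothesis on the cone, and (SQ) is the weakest qualification condition that gives the rule for all admissible pairs.

(b) Taking $f=0$ in Proposition 5.2 shows that, under (KY), formula (SR) holds for all admissible pairs exactly when $g$ is p-regular. By Proposition 4.4, some condition on $g$ must therefore remain when $X$ is infinite-dimensional and only $f$ is continuous.

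We next obtain the counterparts of the second sum rule [8, Corollary 6.16] and of the gap formula [8, Theorem 6.18]. Single vectors replace the auxiliary error sets of [8, Corollary 6.16]. For $\mu\in D^{s+}\cap C^{\tau+}$, put

$$\Gamma_{C,\varepsilon}f(x_0)(\mu)=\{T\in\mathcal L(X,Y):\mu\circ T\in\partial_{\varepsilon\tau_C(\mu)}(\mu\circ f)(x_0)\}$$

and $\mathrm K(\mu)=\{T\in\mathcal L(X,Y):\mu\circ T=0\}$.

**Corollary 5.6.** *Assume* (i) *or* (ii) *of Theorem 5.3. If* (SQ) *holds and $(C,\varepsilon)$ is admissible for $f+g$ at $x_0$, then*

$$\partial^{\mathrm{Be}}_{C,\varepsilon}(f+g)(x_0)=\bigcup_{\substack{\mu\in D^{s+}\cap C^{\tau+}\\ d\in\tau_C(\mu)B_\mu}}\ \bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\left\{\Gamma_{C,\varepsilon_1}f(x_0)(\mu)+\partial^{\mathrm s}_{\varepsilon_2d}g(x_0)\right\}. \tag{9}$$

*If $(C,\varepsilon)$ is admissible for $g$ at $x_0$, then*

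$$\partial^{\mathrm{Be}}_{C,\varepsilon}g(x_0)=\bigcup_{\substack{\mu\in D^{s+}\cap C^{\tau+}\\ d\in\tau_C(\mu)B_\mu}}\left\{\mathrm K(\mu)+\partial^{\mathrm s}_{\varepsilon d}g(x_0)\right\}. \tag{10}$$

*Proof.* The inclusion "$\supset$" in (9) follows by adding the two scalarized subgradient inequalities and applying Lemma 5.1(a).

For "$\subset$", the proof of Proposition 5.2 gives (8) with $\delta=\varepsilon\tau_C(\mu)$. If $q\ne0$, then $\tau_C(\mu)>0$, and we take $\varepsilon_2=\langle\mu,q\rangle/\tau_C(\mu)\in(0,\varepsilon]$ and $d=q/\varepsilon_2$. If $q=0$, we take $\varepsilon_2=0$ and any $d\in\tau_C(\mu)B_\mu$. In both cases put $\varepsilon_1=\varepsilon-\varepsilon_2$.

For $f=0$, condition (SQ) holds and $\Gamma_{C,\varepsilon_1}f(x_0)(\mu)=\mathrm K(\mu)$. Since $\partial^{\mathrm s}_{\varepsilon_2d}g(x_0)\subset\partial^{\mathrm s}_{\varepsilon d}g(x_0)$, formula (9) reduces to (10). □

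## 6. Necessity of a weakly compact base

In this section $Y$ is a Banach space and $D^{s+}\ne\emptyset$. Without the latter condition, the family $\mathcal F$ is empty. We show that Corollary 5.4(a) fails for every cone that it does not cover.

The first step of the next proof is a known use of James's theorem (see [4] on bounded and unbounded bases).

**Lemma 6.1.** *Suppose that $D$ has no weakly compact base. Then there are $\mu\in D^{s+}$ and $(d_n)\subset D$, with $\sum_n\langle\mu,d_n\rangle=1$, such that no $w\in Y$ satisfies*

$$\langle\mu,w\rangle\le1\qquad\text{and}\qquad\sum_{n=1}^Nd_n\le_Dw,\quad\forall N\ge1. \tag{11}$$

*Proof.* We first find $\mu\in D^{s+}$ such that $B_\mu$ is unbounded. Take $\mu_0\in D^{s+}$. If $B_{\mu_0}$ is unbounded, put $\mu=\mu_0$. Otherwise $B_{\mu_0}$ is closed, bounded, convex and not weakly compact. By James's theorem [11], some $y^*\in Y^*$ does not attain its supremum $m$ on $B_{\mu_0}$. Then $\mu=m\mu_0-y^*$ belongs to $D^{s+}$, and $\langle\mu,c_n\rangle\to0$ for some $c_n\in B_{\mu_0}$. The functional $\mu_0$ is unbounded on the points $c_n/\langle\mu,c_n\rangle$ of $B_\mu$.

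Suppose that the conclusion fails for this $\mu$. By scaling, for every $(d_n)\subset D$ with $\sum_n\langle\mu,d_n\rangle<\infty$, the partial sums $s_N$ have an upper bound $w$ with $\langle\mu,w\rangle=\sum_n\langle\mu,d_n\rangle$.

Every $\nu\in D^+$ is then bounded on $B_\mu$. Otherwise, choose $b_n\in B_\mu$ with $\langle\nu,b_n\rangle\ge2^n$ and take $d_n=2^{-n}b_n$. This would give $\langle\nu,w\rangle\ge N$ for all $N$.

Put $M_\nu=\sup_{B_\mu}\nu$. For any $(d_n)$ and $w$ as above,

$$0\le\langle\nu,w-s_N\rangle\le M_\nu\langle\mu,w-s_N\rangle\to0.$$

Hence $\langle\nu,w\rangle=\sum_n\langle\nu,d_n\rangle$ for all $\nu\in D^+$.

Now fix an unbounded sequence $(b_n)\subset B_\mu$. For $\lambda\in\ell^1$, apply the preceding conclusion to $(\lambda_n^+b_n)$ and $(\lambda_n^-b_n)$. We obtain $S\lambda\in Y$ with

$$\langle\nu,S\lambda\rangle=\sum_n\lambda_n\langle\nu,b_n\rangle,\qquad\forall\nu\in D^+.$$

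Since $D^+$ separates points, $S\lambda$ is unique and $S:\ell^1\to Y$ is linear. Each $\nu\circ S$, $\nu\in D^+$, is continuous, so $S$ has a closed graph. Thus $S$ is bounded. But it maps the $n$-th unit vector to $b_n$, a contradiction. □

**Theorem 6.2.** *Let $Y$ be a Banach space with $D^{s+}\neq\emptyset$, and fix any $\bar q\in D$. The following statements are equivalent:*

(a) *$D$ has a weakly compact base.*

(b) *Every Lipschitz $D$-convex mapping from $\mathbb R$ to $Y$ is p-regular.*

(c) *For every $X$ and all $D$-convex $f,g:X\to\overline Y$ such that $g$ is continuous at a point of $\operatorname{dom}f$, formula* (SR) *holds for all $x_0\in\operatorname{dom}f\cap\operatorname{dom}g$, $C\in\mathcal F_D$ and $\varepsilon\ge0$.*

(d) *Formula* (SR) *holds with $X=Y$, $f=0$, $x_0=0$, $C=\bar q+D$ and $\varepsilon=1$, for every $D$-convex $g$ that is finite at $0$ and continuous at some point.*

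*If $\bar q\ne0$, it is enough to consider Lipschitz mappings $g:Y\to Y$ in* (d)*.*

*Proof.* Theorem 4.2 and Corollary 5.4(a) show that (a) implies (b) and (c). Clearly (c) implies (d). We suppose that (a) fails, and prove that (b) and (d) fail.

Take $\mu$ and $(d_n)$ from Lemma 6.1. Choose $e\in B_\mu$ and numbers $t_n>0$ with $\sum_nt_n\|d_n\|<\infty$. For $\delta>0$, define

$$\gamma_\delta(s)=-\delta\sum_n\min\{t_ns,1\}\,d_n,\qquad s\in\mathbb R.$$

For $\delta=0$, define

$$\gamma_0(s)=se-\sum_n\min\{s,t_n\}\,d_n\quad(s\ge0),\qquad\gamma_0(s)=+\infty_Y\quad(s<0).$$

These mappings are $D$-convex. For $\delta>0$ the mapping $\gamma_\delta$ is Lipschitz, and $\gamma_0$ is continuous on $[0,\infty)$ by uniform convergence. In all cases,

$$\gamma_\delta(0)=0,\qquad\mu\circ\gamma_\delta\ge-\delta. \tag{12}$$

We claim that there are no $v\in Y$ and $q\in D$ such that

$$\langle\mu,v\rangle=0,\qquad\langle\mu,q\rangle\le\delta,\qquad sv-q\le_D\gamma_\delta(s),\quad\forall s>0. \tag{13}$$

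Suppose that (13) holds with $\delta>0$. By dominated convergence, $\gamma_\delta(s)/s\to0$ as $s\to+\infty$. Thus $v\in-D$, and $\langle\mu,v\rangle=0$ forces $v=0$. For each $N$, taking $s$ large in (13) gives $\delta\sum_{n\le N}d_n\le_Dq$. So $w=q/\delta$ satisfies (11), which is impossible.

If (13) holds with $\delta=0$, then $q=0$ and $\sum_n\min\{1,t_n/s\}d_n\le_De-v$ for all $s>0$. For each $N$, taking $s$ small gives $\sum_{n\le N}d_n\le_De-v$. So $w=e-v$ satisfies (11). The claim is proved.

By (12), the constant $-1$ belongs to $\mathcal A(\mu\circ\gamma_1)$. By the claim, it does not belong to $\mu\circ\mathcal A(\gamma_1)$. Hence (b) fails.

To disprove (d), let $C=\bar q+D$ and $\delta=\tau_C(\mu)=\langle\mu,\bar q\rangle$. For $y\in Y$, put

$$g(y)=\gamma_\delta(\langle\mu,y\rangle),\qquad Ty=y-\langle\mu,y\rangle e.$$

The mapping $g$ is $D$-convex and continuous at $e$. It is finite and Lipschitz if $\bar q\ne0$. By (12), $\mu\circ T=0\in\partial_\delta(\mu\circ g)(0)$, so $T\in\partial^{\mathrm{Be}}_{C,1}g(0)$ by Lemma 5.1(a).

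If (SR) held with $f=0$, there would be $q\in D$ and a decomposition $T=T_1+T_2$ such that $T_2\in\partial^{\mathrm s}_qg(0)$ and

$$\big(T_1(Y)+\bar q-q\big)\cap(-D)\subset\{0\}. \tag{14}$$

For $z\in\ker\mu$ and $s\in\mathbb R$, we have $sT_2z-q\le_Dg(sz)=0$. Dividing by $|s|$ and letting $s\to\pm\infty$ gives $T_2z=0$. Hence $T_1z=Tz=z$, and the subspace $T_1(Y)$ contains $\ker\mu$. By (14) it is not all of $Y$, so $T_1(Y)=\ker\mu$.

It follows that $T_1(Y)+\bar q-q$ contains $(\delta-\langle\mu,q\rangle)e$, and (14) gives $\langle\mu,q\rangle\le\delta$. Finally, $v:=T_2e=-T_1e$ belongs to $\ker\mu$, and $sv-q\le_Dg(se)=\gamma_\delta(s)$ for all $s>0$. This is (13), a contradiction. □

**Remark 6.3.** The sets $C=\bar q+D$ correspond to the setting of [5], and $\bar q=0$ gives the exact Benson subdifferential (see [8, Remark 6.8]). Thus the necessity of a weakly compact base does not depend on the use of general error sets.

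**Example 6.4.** Let $Y=\ell^p$, $1\le p<\infty$, with its usual cone. The conclusion of Lemma 6.1 holds with $\mu=(2^{-n})_{n\ge1}$ and with $d_n$ the $n$-th unit vector, since the partial sums have no upper bound. The corresponding Lipschitz $D$-convex mapping

$$\gamma_1(s)=\big(-\min\{2^{-n}s,1\}\big)_{n\ge1}$$

is not p-regular. In particular $\operatorname{int}D^+=\emptyset$, and [8, Theorem 6.10] does not apply to this cone.

However, (KY) holds because $\ell^p$ is separable, so Theorem 5.3(ii) applies to every p-regular $g$. For instance, let $g$ be equal to a continuous affine mapping $A_0$ on a nonempty convex set $S$, and to $+\infty_Y$ elsewhere. For $\nu\in D^{s+}$ and $e\in B_\nu$, each $a\in\mathcal A(\nu\circ g)$ has the lifting $A_0+(a-\nu\circ A_0)(\cdot)e\in\mathcal A(g)$. Hence (SR) holds for this $g$, for every $D$-convex $f$ satisfying one of (Q1)–(Q3), and for all $C\in\mathcal F_D$ and $\varepsilon\ge0$.
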